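# Attaining the Pareto Frontier of Regret Minimization and Best Arm Identification from Stochastic to Adversarial Bandits with One Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Pareto frontier of regret minimization (RM) and fixed-budget best arm identification (BAI) when rewards may change arbitrarily over time. Besides the gap $\Delta$, the frontier depends on one more parameter of the instance. This is the *comeback* $\kappa$, the largest cumulative deficit that an item ever recovers, divided by the horizon $T$. With $L$ items and a regret budget $R\gtrsim\sqrt{LT}\log L$, the optimal error exponent has order
$$\frac{R\Delta^2}{L(\Delta+\kappa+R/T)}.$$
Our algorithm, Ledger-Exp3, attains this order without knowing $\Delta$ or $\kappa$. For sublinear budgets and small $\Delta+\kappa$, it also attains, to any prescribed accuracy, the exact optimal exponent among consistent algorithms:
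$$\frac{4R}{L-1}\Big(\sqrt{(2\kappa+\Delta)^2+\Delta^2}-(2\kappa+\Delta)\Big).$$
On stochastic and stochastically constrained instances, the same algorithm has an exponent of order $\min\{R,T\Delta\}/(H_1\log L)$, where $H_1$ is the sum of the inverse gaps. Even algorithms designed only for i.i.d. rewards cannot avoid the factor $\log L$.

## 1 Introduction

A hospital network compares $L$ treatments on the $T$ patients of one season, and must then name the treatment that would have served them best. Its ethics board caps the expected loss to the patients at $R$. The circulating strain may change, so a treatment that trails in autumn may be the overall winner by spring. A design for stable conditions drops this treatment and gives the wrong answer. A design for the worst case samples every treatment at a small fixed rate, and is far less reliable than necessary in a stable season. We show that the network does not have to choose between the two.

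Zhong, Cheung and Tan [19] studied this conflict between RM and BAI over a fixed horizon. For stochastic bandits with gap at least $\Delta$, they showed that failure probability $e^{-\phi}$ costs regret of order $L\phi/\Delta$. For adversarial bandits, their upper and lower bounds differ by a factor of order $1/\Delta$. They left open the adversarial frontier, and singled out the stochastically constrained case.

**Main contributions.**

(i) We find the frontier for these models and for those between them. Failure probability $e^{-\phi}$ costs regret of order
$$L\phi\,(\Delta+\kappa)/\Delta^2,$$
provided that $\log L\lesssim\phi\lesssim T\Delta^2/L$ and this regret is $\gtrsim\sqrt{LT}\log L$ (Corollary 5.3). Stochastic and stochastically constrained instances have $\kappa=0$.

(ii) Given the budget $R$, a single algorithm is optimal for all $(\Delta,\kappa)$ at once. For small $\Delta+\kappa$ and sublinear $R$, this includes the leading constant, at every ratio $\kappa/\Delta>0$ (Corollary 5.4).

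(iii) The same algorithm adapts to the individual gaps of a stochastically constrained instance (Theorem 4.3). Its guarantee in terms of $H_1$ has the best order available to any algorithm, robust or not (Theorem 5.2).

**Novelty.** Relative to the best fixed item, exploration costs regret only while the explored item is falling further behind. Ledger-Exp3 turns this fact into a pathwise inequality that bounds the variance of each estimate by the item's empirical deficit. The deficit contains the estimation error itself, and solving this self-referential inequality gives the exact exponent.

**Literature review.** For stochastic rewards, the conflict between cumulative and simple regret goes back to Bubeck et al. [5]. Versions with a stopping rule are treated in [7, 11, 17]. Simchi-Levi et al. [14] determine the trade-off between expected regret and regret tails. For fixed $L$, their tail exponent at regret level $T\Delta$ has the order $R\Delta$ that we obtain at $\kappa=0$. The regret cost of estimating gaps is studied in [9, 13], and the dynamic regret cost of estimating current effects in [12].

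Abbasi-Yadkori et al. [1] study BAI for both stochastic and adversarial rewards, without a regret constraint. Best-of-both-worlds RM, including the stochastically constrained model, is developed in [16, 20]. Zhan et al. [18] show that Tsallis-INF has a polynomially decaying failure probability on stochastic instances.

We borrow several ideas. The quantity $\beta/p_{i,t}$ is the bias term of Exp3.P [3]. Sampling inversely to rank comes from P1 [1], which builds on Successive Rejects [2]. A fixed threshold on cumulative deficits is due to Paulson [10]. Using negative regret to offset a later loss appears in [4]. Our lower bounds adapt the two-phase instances of [1] and the flipped instances of [6, 19].

## 2 Problem Setup

There are $L\ge3$ items, and $M:=\sum_{k=1}^L1/k=\Theta(\log L)$. An *instance* $\mathcal I$ is a sequence of independent random reward vectors $g_1,\dots,g_T\in[0,1]^L$ with arbitrary means $w_{i,t}$. In round $t$, a possibly randomized algorithm $\pi$ pulls an item $i_t$ and observes only $g_{i_t,t}$. After round $T$ it outputs an item $i_{\rm out}$.

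The cumulative mean and the *deficit* of item $i$ are
$$W_{i,t}:=\sum_{u\le t}w_{i,u},\qquad d_{i,t}:=\max_jW_{j,t}-W_{i,t}.$$
We assume that $i^*:=\arg\max_iW_{i,T}$ is unique, and define
$$\Delta_i:=\frac{d_{i,T}}T,\qquad \Delta_{\min}:=\min_{i\ne i^*}\Delta_i,\qquad H_1:=\sum_{i\ne i^*}\frac1{\Delta_i}.$$
The regret and the failure probability are
$$R_T(\pi,\mathcal I):=W_{i^*,T}-\mathbb E\sum_{t=1}^Tw_{i_t,t},\qquad e_T(\pi,\mathcal I):=\Pr(i_{\rm out}\ne i^*).$$

An instance is *stochastic* if the $g_t$ are identically distributed. It is *stochastically constrained* if $w_{i^*,t}-w_{i,t}=\Delta_i$ for all $i,t$. It is *obliviously adversarial* if the $g_t$ are deterministic.

The *comeback* of an instance is
$$\kappa(\mathcal I):=\frac1T\max_i\max_{0\le s\le t\le T}(d_{i,s}-d_{i,t})\in[0,1].$$
It vanishes whenever all deficits are nondecreasing. It depends only on cumulative means, so rapid oscillations that cancel contribute little. Let $\mathcal B(\Delta,\kappa)$ be the set of instances with $\Delta_{\min}\ge\Delta$ and $\kappa(\mathcal I)\le\kappa$. Finally, put
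$$\Psi(\Delta,\kappa):=4\Big(\sqrt{(2\kappa+\Delta)^2+\Delta^2}-(2\kappa+\Delta)\Big)\in\Big[\frac{\Delta^2}{\kappa+\Delta},\frac{2\Delta^2}{\kappa+\Delta}\Big].$$

## 3 Discussion on Existing Algorithms

Table 3.1 lists error exponents, that is, values $\phi$ with $e_T\approx e^{-\phi}$. Constants and prefactors are omitted.

**Table 3.1.** Error exponents under a regret budget $R$.

| Algorithm or bound | Stochastic instances | Instances in $\mathcal B(\Delta,\kappa)$ |
|---|---|---|
| BoBW-lil'UCB$(\gamma)$ [19], with $\gamma$ tuned to the gaps | $\min\{R/H_1,\ T/\sum_{i\ne i^*}\Delta_i^{-2}\}$ | no guarantee |
| Exp3.P, as analyzed in [19] | $R\Delta_{\min}^2/L$ | $R\Delta^2/L$ |
| P1 [1], no regret guarantee, up to logarithms | $T\Delta_{\min}/H_1$ | $T\Delta^2/L$ |
| **Ledger-Exp3** | $\dfrac{\min\{R,T\Delta_{\min}\}}{H_1\log L}$ | $\dfrac{R\Delta^2}{L(\Delta+\kappa+R/T)}$ |
| Impossibility results of [19] | $R\Delta_{\min}/L$ for equal gaps | $R\Delta/L$ for $\kappa=1$ |
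| **Theorems 5.1 and 5.2** | $\log L$ is necessary | $\dfrac{R\Delta^2}{L(\Delta+\kappa+R/T)}$ |

The guarantee for Exp3.P thus has the right order when $\kappa$ is a constant. In general, it loses a factor of order $1/(\Delta+\kappa+R/T)$ in the exponent. Exploring at a fixed rate $R/T$ spends only $R\Delta$ of the budget when all gaps equal $\Delta$. An optimal algorithm must explore faster in this case and slow down when deficits grow quickly.

## 4 The Ledger-Exp3 Algorithm

The inputs are a budget $R$ and an accuracy $\varepsilon\in(0,1/100]$ with
$$\varepsilon^{-6}M\sqrt{LT}\le R\le\varepsilon T/8.\tag{4.1}$$
No algorithm has worst-case regret below order $\sqrt{LT}$ [3]. We have not optimized the constants. Set
$$\beta:=\frac R{(L-1)T},\quad\rho:=\varepsilon R,\quad B:=\frac1{\varepsilon\beta},\quad Q:=\frac{16LR}{\varepsilon^3},\quad f(z):=\min\{1,e^{-z/\rho}\}.$$

In the algorithm and its analysis, we subtract $1/2$ from all rewards and means. Let $p_{i,t}$ be the probability of pulling $i$ in round $t$, and define
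$$\hat g_{i,t}:=\frac{g_{i,t}\mathbf 1\{i_t=i\}}{p_{i,t}},\qquad\hat G_{i,t}:=\sum_{u\le t}\hat g_{i,u},\qquad\Phi_t:=B\log\sum_je^{\hat G_{j,t}/B},$$
$$\hat d_{i,t}:=\max_j\hat G_{j,t}-\hat G_{i,t},\qquad\hat D_{i,t}:=\max_{u\le t}\hat d_{i,u},\qquad\delta_{i,t}:=\Phi_t-\hat G_{i,t}.$$
Thus $\hat d$ is the empirical deficit and $\delta$ is a smoothed version of it. An *empirical leader* is an item with $\hat d_{i,t}=0$.

Item $i$ is *relegated* at the first time $\tau_i$ with $\hat d_{i,\tau_i}>\rho$, and $\tau_i=\infty$ if there is no such time. Its *rank* $k_{i,t}$ is defined as follows.

- For $t<\tau_i$, the *level* of $i$ is the smallest $a\in\{2^{-m}\rho:0\le m\le\lceil\log_2(\rho/\sqrt T)\rceil\}$ with $a\ge\hat D_{i,t}$. We set $k_{i,t}:=|\{j:\hat D_{j,t}\le a\}|$.
- For $t\ge\tau_i$, the rank is frozen at $k_{i,t}:=|\{j:\tau_j\ge\tau_i\}|$.

**Algorithm 1: Ledger-Exp3$(R,\varepsilon)$**

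1. Start Stage 1 with rate $\beta_{\rm cur}=\beta$ and *debts* $z_{i,0}=-2\rho$.
2. For $t=1,\dots,T$:
   - Put $x_{i,t}=x^{\rm L}_{i,t}+x^{\rm K}_{i,t}+x^{\rm F}_{i,t}$, where
   $$x^{\rm L}_{i,t}=\frac{f(z_{i,t-1})}{8L},\qquad x^{\rm K}_{i,t}=\frac{f(\delta_{i,t-1}-2\rho)}{8Mk_{i,t-1}},\qquad x^{\rm F}_{i,t}=\begin{cases}\beta/\varepsilon&\text{if }\hat D_{i,t-1}\le\varepsilon^2T,\\ \varepsilon\beta&\text{otherwise.}\end{cases}$$
   - Draw $i_t$ from $p_{i,t}=x_{i,t}+(1-\sum_jx_{j,t})q_{i,t}$, where $q_{i,t}=e^{-\delta_{i,t-1}/B}$.
   - Update $z_{i,t}=z_{i,t-1}+\delta_{i,t}-\delta_{i,t-1}-(\beta_{\rm cur}/p_{i,t})\mathbf 1\{z_{i,t-1}>0\}$ for all $i$.
   - If the stage is 1, $t<T$ and $\min_iz_{i,t}\le-Q$, start Stage 2: reset all debts to $-2\rho$ and set $\beta_{\rm cur}=\beta/\varepsilon^3$.
3. Output $i_{\rm out}\in\arg\max_i\hat G_{i,T}$.

**Design of algorithm.** The vector $q_t$ is the exponential weights distribution. Three exploration terms are added to it.

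(i) The *ledger term* $x^{\rm L}$ slows the exploration of items in debt. Such an item *pays* $\beta_{\rm cur}/p_{i,t}$ toward its debt. Its payments are proportional to the variance that it accumulates, and their total cannot exceed its largest empirical deficit.

(ii) The *rank term* $x^{\rm K}$ samples an item heavily while it is close to the lead. This yields the dependence on $H_1$.

(iii) The *floor* $x^{\rm F}$ limits the jumps of the estimates.

Stage 2 is needed only for the exact constant. A large empirical comeback earns negative regret, which finances much faster exploration for the remaining rounds.

**Analysis for RM.** The three theorems of this section assume (4.1).

**Theorem 4.1.** *On every instance, Ledger-Exp3 satisfies $R_T\le(1+14\varepsilon)R$.*

**Analysis for BAI.**

**Theorem 4.2.** *On every instance in $\mathcal B(\Delta,\kappa)$,*
$$e_T\le3L\exp\Big(-\frac{\varepsilon R\Delta^2}{102(L-1)(\Delta+\kappa+R/T)}\Big).\tag{4.2}$$
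*If moreover $\Delta+\kappa\le\varepsilon^5$ and $LR\le\varepsilon^5T(\Delta+\kappa)$, then*
$$e_T\le7L\exp\Big(-(1-41\varepsilon)\frac{R\,\Psi(\Delta,\kappa)}{L-1}\Big).\tag{4.3}$$

The next bound covers all stochastic and stochastically constrained instances, and tolerates some corruption.

**Theorem 4.3.** *Let $b:=\min\{\varepsilon R,T\Delta_{\min}\}$. If $|W_{i^*,t}-W_{i,t}-t\Delta_i|\le b/128$ for all $i,t$, then*
$$e_T\le128L^2\exp\Big(-\frac b{5\cdot10^5\,MH_1}\Big).$$

**Further observation.** When only the number of pulls is limited, robustness to adversarial rewards must reduce the exponent on some stochastic instances [1]. When $R\le T\Delta_{\min}$, the regret budget is the binding constraint. Theorems 4.3 and 5.2 show that robustness then costs only a constant factor in the best guarantee stated through $R/H_1$.

## 5 Pareto Frontier of RM and BAI

Both lower bounds assume a regret guarantee on stochastic instances only.

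**Theorem 5.1.** *Let $\Delta>0$, $\kappa\ge0$, $\zeta\in(0,1]$ and $u:=\kappa+3\Delta+1/T\le1/8$. Let $\pi$ have regret at most $R$ on all stochastic instances. Then there are $\mathcal I\in\mathcal B(\Delta,\kappa+\zeta\Delta)$ and $\mathcal I'\in\mathcal B(\zeta\Delta,\kappa+\Delta)$ with*
$$\big(1-e_T(\pi,\mathcal I')\big)\log\frac1{e_T(\pi,\mathcal I)}\le\frac{(1+4\zeta)^2}{(1-u)^2}\cdot\frac{\min\{R,T(\kappa+\Delta)\}\,\Psi(\Delta,\kappa)}{L-1}+\log2.$$

Next, fix $\gamma_2,\dots,\gamma_L\in(0,1/4]$. Let $\mathcal I_1$ be the stochastic Bernoulli instance with means $\frac12,\frac12-\gamma_2,\dots,\frac12-\gamma_L$. For $k\ge2$, obtain $\mathcal I_k$ by raising the mean of item $k$ to $\frac12+\gamma_k$.

**Theorem 5.2.** *Suppose that $R_T(\pi,\mathcal I_1)\le R$, $e_T(\pi,\mathcal I_1)\le1/4$, and $e_T(\pi,\mathcal I_k)\le e^{-\phi_k}/4$ with $\phi_k\ge0$ for all $k\ge2$. Then*
$$\sum_{k=2}^L\frac{\phi_k}{\gamma_k\min\{R,T\gamma_k\}}\le24.$$
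*Consequently, if $R_T\le R$ and $e_T\le\frac14\exp(-c\min\{R,T\Delta_{\min}\}/H_1)$ on all stochastic instances, then $c\le48/(M-1)$.*

For every gap vector, the first claim gives $\min_k\phi_k\le24R/H_1(\mathcal I_1)$. The instances proving the second claim depend only on $L$. Hence, for large $R$ and $T$, a prefactor depending on $L$ cannot remove the loss of $\log L$.

**Tightness of the upper and lower bounds.** Write $e_T(\pi;\Delta,\kappa):=\sup_{\mathcal I\in\mathcal B(\Delta,\kappa)}e_T(\pi,\mathcal I)$.

**Corollary 5.3 (The frontier up to constants).** *There are universal constants $c,C>0$ such that the following holds whenever $CM\sqrt{LT}\le R\le T$. The algorithm $\pi_0=$ Ledger-Exp3$(R/800,1/100)$ has regret at most $R$ on every instance. Let $\pi$ be any algorithm with regret at most $R$ on all stochastic instances. Then for all $\Delta\in(0,1/100]$ and $\kappa\in[0,1]$,*
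$$e_T(\pi_0;\Delta,\kappa)\le3Le^{-c\phi},\qquad e_T(\pi;\Delta,\kappa)\ge\tfrac14e^{-C\phi},\qquad\text{where }\phi:=\frac{R\Delta^2}{L(\Delta+\kappa+R/T)}.$$

For the exact constant, fix $L$ and let $T\to\infty$ with $R/\sqrt T\to\infty$ and $R/T\to0$. Call a sequence of algorithms *admissible* if it has two properties:

- For large $T$, its regret is at most $R$ on every instance.
- It is consistent: $e_T(\pi;\Delta,1)\to0$ for every fixed $\Delta>0$.

**Corollary 5.4 (The exact frontier).** *Fix $\varepsilon\in(0,1/100]$. Then $\pi_0=$ Ledger-Exp3$(R/(1+14\varepsilon),\varepsilon)$ is admissible. For all $\Delta,\kappa>0$ with $\Delta+\kappa\le\varepsilon^5$ and every admissible $\pi$,*
$$\liminf_{T\to\infty}\frac{-\log e_T(\pi_0;\Delta,\kappa)}R\ge(1-55\varepsilon)\frac{\Psi(\Delta,\kappa)}{L-1},$$
$$\limsup_{T\to\infty}\frac{-\log e_T(\pi;\Delta,\kappa)}R\le(1+\varepsilon)\frac{\Psi(\Delta,\kappa)}{L-1}.$$
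*Both bounds remain true if $\mathcal B(\Delta,\kappa)$ is restricted to deterministic rewards.*

# Supplementary Material

Appendix A discusses the scope of the results, and Appendix B collects tools. Appendices C and D prove the results of Sections 4 and 5, respectively.

## A Conclusion and Further Discussion

Under a regret budget, the comeback measures how much non-stationarity harms identification, and adapting to it is essentially free. Several cases remain open. We do not cover budgets between $\sqrt{LT}$ and $\sqrt{LT}\log L$, or adaptive adversaries. The bounds of Corollary 5.3 match only when $\phi\gtrsim\log L$. The exact constant concerns small gaps and the classes $\mathcal B(\Delta,\kappa)$. For the smaller class of i.i.d. instances, we claim optimality in order only.

## B Useful facts

### B.1 Concentration

Let rewards lie in $[-1/2,1/2]$, and put $\xi_{i,t}:=\hat g_{i,t}-w_{i,t}$. Write $\mathbb E_t$ for the expectation given the history before round $t$.

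**Lemma B.1.** *(i) If the $\lambda_{i,t}$ are predictable and $|\lambda_{i,t}|\le\alpha p_{i,t}$, then*
$$\exp\sum_{u\le t}\sum_i\Big(\lambda_{i,u}\xi_{i,u}-\frac{e^{\alpha/2}\lambda_{i,u}^2}{8p_{i,u}}\Big)$$
*is a supermartingale.*

*(ii) Fix $i$ and $\theta,\phi>0$. Let $S$ be a predictable set of rounds on which $p_{i,u}\ge\theta$. With probability at least $1-2e^{-\phi}$, for all $t$,*
$$\Big|\sum_{u\in S,\,u\le t}\xi_{i,u}\Big|\le\frac\theta4\sum_{u\in S,\,u\le t}\frac1{p_{i,u}}+\frac\phi\theta.$$

*Proof.* The sum $Y=\sum_i\lambda_{i,t}\hat g_{i,t}$ has at most one nonzero term. Hence $|Y|\le\alpha/2$ and $\mathbb E_tY^2\le\sum_i\lambda_{i,t}^2/(4p_{i,t})$. Part (i) follows from $e^Y\le1+Y+e^{\alpha/2}Y^2/2$. For (ii), take $\alpha=1$ and $\lambda_{i,u}=\pm\theta\mathbf 1\{u\in S\}$, and note that $e^{1/2}/8\le1/4$. By Ville's inequality [15], a nonnegative supermartingale started at 1 ever reaches $e^\phi$ with probability at most $e^{-\phi}$. ∎

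### B.2 Change of measure

**Lemma B.2 (Chain rule and data processing; see [8]).** *Let $\mathbb P,\mathbb P'$ be the laws of a run of one algorithm on two instances with reward marginals $\nu_{i,t},\nu'_{i,t}$. For every event $E$ of the run,*
$$\sum_{i,t}\mathbb P(i_t=i)\,\mathrm{KL}(\nu_{i,t}\|\nu'_{i,t})\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.$$

For Bernoulli laws, we use
$$\mathrm{kl}(\tfrac12,\tfrac12\pm y)=-\tfrac12\log(1-4y^2)\le\frac{2y^2}{1-4y^2},$$
$$\mathrm{kl}(\tfrac12-\gamma,\tfrac12+\gamma)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le9\gamma^2\qquad(0\le\gamma\le\tfrac14).$$

### B.3 The function $\Psi$

**Lemma B.3.** *Let $n:=\sqrt{(\kappa^2+(\kappa+\Delta)^2)/2}$, $\mu_1:=4(n-\kappa)/n$ and $\mu_2:=4(\kappa+\Delta-n)/n$. Then $\mu_1,\mu_2\in[0,4]$, $\kappa+\Delta-n\ge\Delta/4$, and*
$$\mu_1-\frac{\mu_1^2}8=\mu_2+\frac{\mu_2^2}8,\qquad\Psi=\mu_2(\kappa+\Delta)-\mu_1\kappa=\frac{n(\mu_1^2+\mu_2^2)}8.$$

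*Proof.* The inequalities follow from $\max\{\kappa,(\kappa+\Delta)/\sqrt2\}\le n\le\kappa+\Delta/\sqrt2$. The first identity is equivalent to $(4-\mu_1)^2+(4+\mu_2)^2=32$, which holds by the definition of $n$. All three expressions in the second identity equal $8n-4(2\kappa+\Delta)$. ∎

## C Analysis of Ledger-Exp3

In this appendix, we label the items so that $i^*=1$. For a sequence $y_t$, write $\nabla y_t:=y_t-y_{t-1}$. Let $\sigma\le T$ be the last round of Stage 1. Stage 1 quantities at time $\sigma$ are taken before the reset.

### C.1 Basic properties

Put $\omega:=\rho/(M\sqrt{LT})\ge\varepsilon^{-5}$. Condition (4.1) gives $T\ge L$ and
$$L\beta T\le2R,\qquad B(1+\log L)\le\frac{2\rho}{\omega^2M},\qquad B(1+\log L)+\varepsilon^{-4}\le\frac\rho4.\tag{C.1}$$

List the unrelegated items by increasing level, followed by the relegated items by decreasing $\tau_i$. The item in position $m$ has rank at least $m$, so $\sum_i1/k_{i,t}\le M$. Hence $\sum_ix_{i,t}\le\frac18+\frac18+\frac14$. It follows that $p_t$ is a distribution with $p_{i,t}\ge q_{i,t}/2$ and $p_{i,t}\ge\varepsilon\beta$. In particular, $|\hat g_{i,t}|\le B/2$ and each payment is at most $\varepsilon^{-4}$. Only one coordinate of $\hat G$ changes in a round, so
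$$0\le\hat d_{i,t}\le\delta_{i,t}\le\hat d_{i,t}+B\log L,\qquad|\nabla\hat d_{i,t}|,\,|\nabla\delta_{i,t}|\le|\hat g_{i_t,t}|\le B/2.\tag{C.2}$$

Let $A^{(m)}_{i,t}$ be the total paid by item $i$ in Stage $m$ up to time $t$. If this stage began after round $t_0$, then throughout the stage
$$z_{i,t}=\delta_{i,t}-\delta_{i,t_0}-2\rho-A^{(m)}_{i,t}.\tag{C.3}$$
Put $X_{i,t}:=\hat G_{i,t}-W_{i,t}$ and $V_{i,t}:=\sum_{u\le t}1/p_{i,u}$.

**Lemma C.1 (Ledger inequalities).** *The following hold on every run.*

*(a) If $i$ pays in round $t$ of Stage $m$, then $A^{(m)}_{i,t}\le\hat d_{i,t}$.*

*(b) $\beta V_{i,t}\le16R+A^{(1)}_{i,t}+\varepsilon^3A^{(2)}_{i,t}\le16R+2\hat D_{i,t}$.*

*(c) If $j$ is an empirical leader at time $t\le\sigma$, then $z_{j,t}<0$ and $A^{(1)}_{j,t}\le Q$.*

*Proof.* (a) Since $z_{i,t-1}>0$, (C.3) gives $A^{(m)}_{i,t-1}<\delta_{i,t-1}-2\rho$. Thus
$$A^{(m)}_{i,t}\le\hat d_{i,t}+B(1+\log L)+\varepsilon^{-4}-2\rho\le\hat d_{i,t}.$$

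(b) In a round without payment, $p_{i,t}\ge1/(8L)$. These rounds contribute at most $8L\beta T\le16R$. The other rounds contribute exactly $A^{(1)}_{i,t}+\varepsilon^3A^{(2)}_{i,t}$. Now apply (a) to the last payment in each stage.

(c) We have $\delta_{j,t}\le B\log L=\delta_{j,0}$, so $z_{j,t}\le-2\rho-A^{(1)}_{j,t}$. Debts exceed $-Q$ before time $\sigma$ and move by at most $\rho$ per round. Hence $z_{j,t}\ge-Q-\rho$, and both claims follow. ∎

### C.2 Proof of Theorem 4.1

**Step 1: Decomposition.** Let $S_t:=\nabla\Phi_t-\langle q_t,\hat g_t\rangle$, and note that $\nabla\Phi_t=B\log\sum_iq_{i,t}e^{\hat g_{i,t}/B}$. Jensen's inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give
$$0\le S_t\le B^{-1}\sum_iq_{i,t}\hat g_{i,t}^2.$$
Therefore $\mathbb E_tS_t\le L/(2B)\le\rho/T$. By the definition of $p_t$,
$$\nabla\Phi_t-\langle p_t,\hat g_t\rangle=\Big(1-\sum_ix_{i,t}\Big)S_t+\sum_ix_{i,t}\nabla\delta_{i,t}.$$
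Since $W_{1,T}\le\mathbb E\Phi_T$ and $\Phi_0\le\rho$, summing yields
$$R_T\le2\rho+\mathbb E\sum_{t,i}x_{i,t}\nabla\delta_{i,t}.\tag{C.4}$$
We call the contribution of an exploration term to this sum its *cost*.

**Step 2: A second-order estimate.** Let $F(z):=\int_0^zf$. Then $F\le\rho$, and $F(z)=z$ for $z\le0$. Within distance $\rho$ of $z$, we have $|f'|\le ef(z)/\rho$ almost everywhere. Hence, for $|z'-z|\le\rho$,
$$f(z)(z'-z)\le F(z')-F(z)+2f(z)(z'-z)^2/\rho.\tag{C.5}$$

If $i_t=j\ne i$, then $|\nabla\delta_{i,t}|=|\nabla\Phi_t|\le e^{1/2}q_{j,t}|\hat g_{j,t}|\le e^{1/2}$. With (C.2), this gives $\mathbb E_t(\nabla\delta_{i,t})^2\le1/(4p_{i,t})+3$.

We will apply (C.5) to the terms $x^{\rm L}$ and $x^{\rm K}$. Their weights are at most $p_{i,t}$, and the increments differ from $\nabla\delta_{i,t}$ by at most $\varepsilon^{-4}$. In each application, the quadratic remainders have total expectation at most
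$$\frac{4T}\rho\Big(\frac L4+3+\varepsilon^{-8}\Big)\le\frac{4LT}{\varepsilon^8\rho}\le\rho.\tag{C.6}$$

**Step 3: The ledger term.** Write $\nabla\delta_{i,t}$ as the change in debt plus the payment. A payment multiplied by $x^{\rm L}_{i,t}$ is at most $\beta_{\rm cur}$. By Lemma C.1(c), at most $L-1$ items pay in a round of Stage 1. So the payments cost at most
$$R+2R\varepsilon^{-3}\mathbf 1\{\sigma<T\}.$$

Apply (C.5) to the changes in debt, separately in each stage. The $F$-terms telescope to at most $3\rho/8$ per stage. If $\sigma<T$, some item ends Stage 1 with $F(z_{i,\sigma})\le-Q$. This lowers the bound by $Q/(8L)=2R\varepsilon^{-3}$, which cancels the Stage 2 payments. With (C.6), the cost is at most $R+2\rho$.

**Step 4: The rank term.** Fix a level $a$. The rounds $t$ such that item $i$ has level $a$ at time $t-1$ form an interval. If it is nonempty, let $t_i$ be its last round. On this interval,
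$$x^{\rm K}_{i,t}=\frac1{8M|\{j:\hat D_{j,t-1}\le a\}|}$$
is nondecreasing. Since $\delta\ge0$, summation by parts bounds the cost of the interval by
$$x^{\rm K}_{i,t_i}\delta_{i,t_i}\le x^{\rm K}_{i,t_i}\big(a+B(1+\log L)\big).$$
The set in the denominator at $t=t_i$ contains every $j$ that visits level $a$ and has $t_j\ge t_i$. Thus $\sum_ix^{\rm K}_{i,t_i}\le1/8$. The levels sum to at most $2\rho$, and there are at most $2+\log_2(\omega M\sqrt L)\le5\omega M$ of them. By (C.1), all levels together cost at most $\rho$.

After relegation, the coefficients $1/(8Mk_{i,t})$ are constant and sum to at most $1/8$. Apply (C.5) to $\delta_{i,t}-2\rho\ge-2\rho$. These rounds cost at most $3\rho/8+\rho$. So the rank term costs at most $3\rho$.

**Step 5: The floor.** We have $\mathbb E_t\nabla\delta_{i,t}\le1+\rho/T\le2$. The constant part $\varepsilon\beta$ therefore costs at most $2\varepsilon\beta LT\le4\rho$. The remaining part is a constant, at most $\beta/\varepsilon$, on an initial interval of rounds. Its cost telescopes to at most
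$$\frac{L\beta}\varepsilon\big(\varepsilon^2T+B(1+\log L)\big)\le2\rho+\frac{2LM}{\varepsilon^2}\le3\rho.$$

Substituting Steps 3–5 into (C.4) gives $R_T\le R+14\rho$. ∎

### C.3 Proof of Theorem 4.2

Put $\Gamma:=\Delta+\kappa+R/T$ and $\phi_0:=2\beta T\Gamma$.

**Step 1: Concentration.** Apply Lemma B.1(ii) to each item, with all rounds, $\theta=\varepsilon\beta$ and $\phi=\phi_0$. This gives an event $\mathcal E_1$ of probability at least $1-2Le^{-\phi_0}$. On it, by Lemma C.1(b),
$$|X_{i,t}|\le\frac\varepsilon4(16R+2\hat D_{i,t})+\frac{2T\Gamma}\varepsilon\le\frac{\hat D_{i,t}}8+\frac{3T\Gamma}\varepsilon\qquad\text{for all }i,t.$$

**Step 2: Leaders were never far behind.** Call $(i,t)$ a *leading pair* if $d_{i,t}=0$ or $\hat d_{i,t}=0$. Let $\Lambda$ be the maximum of $\hat D_{i,t}$ over leading pairs, and let $y:=\Lambda/8+3T\Gamma/\varepsilon$. On $\mathcal E_1$, every leading pair $(i,t)$ satisfies $|X_{i,s}|\le y$ for all $s\le t$.

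Comparing the true and empirical leaders at time $t$ shows that $d_{i,t}\le2y$ for every leading pair. Hence $d_{i,s}\le2y+T\kappa$ for all $s\le t$. If $j$ is an empirical leader at time $s$, then
$$\hat d_{i,s}\le d_{i,s}+X_{j,s}-X_{i,s}\le4y+T\kappa.$$
So $\Lambda\le\Lambda/2+12T\Gamma/\varepsilon+T\kappa$, and therefore
$$\Lambda\le25T\Gamma/\varepsilon\qquad\text{on }\mathcal E_1.\tag{C.7}$$

**Step 3: Proof of (4.2).** Fix $j\ne1$ and suppose that $\mathcal E_1\cap\{i_{\rm out}=j\}$ occurs. Then $X_{j,T}-X_{1,T}\ge T\Delta_j\ge T\Delta$. Both $(1,T)$ and $(j,T)$ are leading pairs. Lemma C.1(b) and (C.7) give
$$V_{1,T}+V_{j,T}\le v:=\frac{102T\Gamma}{\varepsilon\beta}.$$
Use Lemma B.1(i) with $\alpha=1$ and $\lambda_{j,t}=-\lambda_{1,t}=2T\Delta/v\le\varepsilon\beta$. On this event, the supermartingale ends at a value of at least $\exp(T^2\Delta^2/v)$. Markov's inequality and a union bound yield
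$$e_T\le2Le^{-\phi_0}+L\exp\Big(-\frac{\varepsilon\beta T\Delta^2}{102\Gamma}\Big),$$
which implies (4.2).

**Step 4: A sharp variance bound.** Now assume the additional hypotheses. They give
$$\Gamma\le(1+\varepsilon)(\Delta+\kappa)\le\varepsilon^4,\qquad16R\le\varepsilon^2T\Gamma,\qquad Q\le16\varepsilon^2T\Gamma.$$
Call round $t$ *protected* for $i$ if $\hat D_{i,t-1}\le\varepsilon^2T$. In such a round, $p_{i,t}\ge\beta/\varepsilon$. Call it *charged* for $i$ if it lies in Stage 1 and $i$ pays in it. Both properties are predictable. By (C.7), on $\mathcal E_1$ all rounds up to $t$ are protected for $i$ whenever $(i,t)$ is a leading pair.

Apply Lemma B.1(ii) with $\theta=\beta/\varepsilon$ and $\phi=\phi_0$ to two sets for each item: its protected rounds, and its protected uncharged rounds. This gives an event $\mathcal E_2$ of probability at least $1-4Le^{-\phi_0}$. On it, each of the corresponding partial sums satisfies
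$$\Big|\sum\xi_{i,u}\Big|\le\frac\beta{4\varepsilon}\sum\frac1{p_{i,u}}+2\varepsilon T\Gamma.\tag{C.8}$$

Work on $\mathcal E_1\cap\mathcal E_2$ and let $i\in\{1,i_{\rm out}\}$. Let $s$ be the last charged round of $i$, with $s=0$ if there is none. By Lemma C.1 and (C.7), the uncharged rounds contribute at most $16R+\varepsilon^3\Lambda\le26\varepsilon^2T\Gamma$ to $\beta V_{i,T}$. By (C.8), their partial sums of $\xi_{i,u}$ are at most $9\varepsilon T\Gamma$ in absolute value. Hence
$$|X_{i,T}-X_{i,s}|\le18\varepsilon T\Gamma.$$

Let $l$ be an empirical leader at time $s\le\sigma$. Lemma C.1(b,c) gives $\beta V_{l,s}\le16R+Q\le17\varepsilon^2T\Gamma$. So $|X_{l,s}|\le7\varepsilon T\Gamma$ by (C.8).

The charged rounds contribute $A^{(1)}_{i,s}\le\hat d_{i,s}\le d_{i,s}+X_{l,s}-X_{i,s}$ to $\beta V_{i,T}$. Also $d_{i,s}\le T(\Delta_i+\kappa)$. Combining these bounds,
$$\beta V_{i,T}\le T(\Delta_i+\kappa)-X_{i,T}+26\varepsilon T\Gamma\qquad\text{for }i\in\{1,i_{\rm out}\}.\tag{C.9}$$

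**Step 5: Proof of (4.3).** Take $n,\mu_1,\mu_2$ from Lemma B.3, and put $m:=\mu_2+\mu_2^2/8=\mu_1-\mu_1^2/8\ge0$. Fix $j\ne1$. Use Lemma B.1(i) with $\alpha=4\varepsilon$ and
$$\lambda_{j,t}=e^{-2\varepsilon}\beta\mu_2,\qquad\lambda_{1,t}=-e^{-2\varepsilon}\beta\mu_1$$
on the protected rounds of the respective item. All other $\lambda_{i,t}$ are zero.

On $\mathcal E_1\cap\mathcal E_2\cap\{i_{\rm out}=j\}$, the logarithm of the supermartingale at time $T$ is $e^{-2\varepsilon}\beta J$, where
$$J:=\mu_2X_{j,T}-\mu_1X_{1,T}-\tfrac18\big(\mu_2^2\beta V_{j,T}+\mu_1^2\beta V_{1,T}\big).$$
By (C.9), $X_{j,T}-X_{1,T}\ge T\Delta_j$ and Lemma B.3,
$$\begin{aligned}J&\ge m(X_{j,T}-X_{1,T})-\frac{T\mu_2^2\Delta_j}8-T(\kappa+26\varepsilon\Gamma)\frac{\mu_1^2+\mu_2^2}8\\&\ge T\Big(\mu_2\Delta_j-\kappa(\mu_1-\mu_2)-\frac{26\varepsilon\Gamma\Psi}n\Big)\\&\ge(1-39\varepsilon)T\Psi.\end{aligned}$$
The last line uses $\Delta_j\ge\Delta$ and $\Gamma/n\le(1+\varepsilon)\sqrt2\le3/2$.

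By Markov's inequality, this event has probability at most $\exp(-(1-41\varepsilon)\beta T\Psi)$. Since $\Psi\le2\Delta$, we also have $\phi_0\ge\beta T\Psi$. Summing over $j$ and adding the failure probabilities of $\mathcal E_1$ and $\mathcal E_2$ proves (4.3). ∎

### C.4 Proof of Theorem 4.3

Put $\chi:=b/128$, $h:=b/8\le\rho/8$ and $\theta:=1/(400MH_1)$. Since $H_1\ge L-1$, we have $\theta\le1/(8L)$. The claim is trivial unless $b\ge128^2MH_1\ge128^2/\Delta_{\min}$. We may therefore assume this. It gives $\chi\ge\sqrt T$ when $b=T\Delta_{\min}$, and (4.1) gives the same when $b=\rho$.

**Step 1: Concentration on all intervals.** Call $i$ *awake* in round $t$ if $\delta_{i,t-1}\le2\rho$. Then $z_{i,t-1}\le0$ by (C.3), so
$$p_{i,t}\ge\max\Big\{\frac1{8L},\frac1{8Mk_{i,t-1}}\Big\}.$$
Item $i$ is awake in all rounds $t\le\tau_i$. Let $N_i(s,t)$ be the sum of $\xi_{i,u}$ over the awake rounds $u\in(s,t]$.

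Consider the multiples of $\lceil\chi/(8L\theta)\rceil$ in $[0,T]$. There are at most $1+8L\theta T/\chi\le1+8L\theta\chi$ of them. Apply Lemma B.1(ii), with $\phi=\theta\chi/4$, to the awake rounds of each item after each such grid point. All the resulting bounds hold outside an event of probability
$$2L(1+8L\theta\chi)e^{-\theta\chi/4}\le128L^2e^{-\theta\chi/8}.\tag{C.10}$$

For any $s\le t$, let $s'$ be the last grid point with $s'\le s$. Then $N_i(s,t)=N_i(s',t)-N_i(s',s)$. The rounds in $(s',s]$ contribute at most $\chi/4$ to each of the two variance terms. Hence
$$|N_i(s,t)|\le\frac1{200H_1}\sum_{u=s}^{t-1}k_{i,u}+\chi\qquad\text{for all }i\text{ and }s\le t.\tag{C.11}$$
It suffices to show that (C.11) implies $i_{\rm out}=1$.

Let $Z_{i,t}:=\hat G_{1,t}-\hat G_{i,t}$. We prove by induction on $t$ that
$$\hat d_{1,t}\le h,\qquad|Z_{i,t}-t\Delta_i|\le t\Delta_i/2+h\quad\text{for all }i\text{ with }t\le\tau_i.\tag{C.12}$$
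This is clear for $t=0$. Assume that it holds at all times $u<t$.

**Step 2: Bound on the ranks.** Since $\hat d_{i,u}=Z_{i,u}+\hat d_{1,u}$, for $u<t$ with $u\le\tau_i$ we have
$$u\Delta_i/2-h\le\hat d_{i,u}\le3u\Delta_i/2+2h.\tag{C.13}$$
Let $j$ be an item counted in $k_{i,u}$, where $u<t$.

- Suppose that $u<\tau_i$. The level of $i$ is at most $\max\{2\hat D_{i,u},\sqrt T\}\le3u\Delta_i+4h$. Item $j$ is unrelegated, so (C.13) gives $u\Delta_j\le6u\Delta_i+10h$. Thus $\Delta_j\le12\Delta_i$ or $u\Delta_j\le20h$.
- Suppose that $u\ge\tau_i$. From $\hat d_{i,\tau_i}>\rho$ and (C.13), we get $\tau_i\Delta_i\ge\rho/2$. Since $\tau_j\ge\tau_i$, we have $\hat d_{j,\tau_i}\le2\rho$, and so $\tau_i\Delta_j\le6\rho$. Thus $\Delta_j\le12\Delta_i$.

At most $1+12\Delta_iH_1\le(\Delta_{\min}+12\Delta_i)H_1$ items have $\Delta_j\le12\Delta_i$. Each $j\ne1$ satisfies $u\Delta_j\le20h$ for at most $21h/\Delta_j$ values of $u$. Hence, for $s\le t$,
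$$\sum_{u=s}^{t-1}k_{i,u}\le H_1\big[(t-s)(\Delta_{\min}+12\Delta_i)+21h\big].\tag{C.14}$$

**Step 3: Closing the induction.** By the induction hypothesis, item 1 is awake in all rounds up to $t$. Suppose that $i\ne1$ is awake throughout $(s,t]$. Apply (C.11) and (C.14) to items 1 and $i$, and use the assumption on the means. We obtain
$$|Z_{i,t}-Z_{i,s}-(t-s)\Delta_i|\le\frac{14(t-s)\Delta_i+42h}{200}+4\chi\le\frac{(t-s)\Delta_i}2+h.\tag{C.15}$$
Taking $s=0$ proves the second part of (C.12). For the first part, consider any $i\ne1$.

- If $i$ was awake in all rounds up to $t$, then $Z_{i,t}\ge t\Delta_i/2-h$.
- Otherwise, let $s\le t$ be the last round in which it was not awake. Then $\delta_{i,s-1}>2\rho$, so $Z_{i,s}\ge2\rho-B\log L-h-B\ge\rho$. By (C.15), $Z_{i,t}\ge\rho-h>0$.

In both cases $Z_{i,t}\ge-h$. So $\hat d_{1,t}\le h$, which completes the induction.

**Step 4: Conclusion.** At $t=T$, both cases give $Z_{i,T}>0$, because $h\le T\Delta_{\min}/8$. Hence $i_{\rm out}=1$. The theorem follows from (C.10) and $\theta\chi/8=b/(409600MH_1)$. ∎

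## D Analysis of the Pareto frontier of RM and BAI

### D.1 Proof of Theorem 5.1

**Step 1: Construct instances.** Take $n$ from Lemma B.3. Put $T_2:=\lceil T(\kappa+3\Delta)\rceil$, $T_1:=T-T_2$ and $r:=T/T_1\le1/(1-u)$. Define
$$y_1:=r(n-\kappa),\qquad y_2:=r(\kappa+\Delta+\zeta\Delta-n).$$
Both numbers lie in $[0,2r\Delta]\subset[0,u]$.

Let $\mathcal I_0$ be the stochastic Bernoulli instance in which item 1 has mean $\frac12+rn$ and all other items have mean $\frac12$. For distinct $i,j\in\{2,\dots,L\}$, to be chosen below, define two instances.

- In the first $T_1$ rounds, $\mathcal I'$ agrees with $\mathcal I_0$. So does $\mathcal I$, except that item $i$ has mean $\frac12+y_1$ and item $j$ has mean $\frac12-y_2$.
- In each of the last $T_2$ rounds, both instances give item $i$ the reward $T(\kappa+2\Delta)/T_2$. They give item $j$ the reward $T(\kappa+2\Delta+\zeta\Delta)/T_2$, and all other items the reward 0.

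In both instances, item 1 leads during the first $T_1$ rounds. The deficits of all items other than $i$ and $j$ are nondecreasing throughout.

In $\mathcal I$, the deficit of $i$ rises to $T\kappa$ and then falls to 0. The deficit of $j$ rises to $T(\kappa+\Delta+\zeta\Delta)$ and then falls to $T\Delta$. All other final deficits are at least $2T\Delta$. So $i$ is optimal and $\mathcal I\in\mathcal B(\Delta,\kappa+\zeta\Delta)$.

In $\mathcal I'$, item $j$ is optimal with minimal gap $\zeta\Delta$. The deficits of $i$ and $j$ never exceed $T\max\{n,\zeta\Delta\}\le T(\kappa+\Delta)$. So $\mathcal I'\in\mathcal B(\zeta\Delta,\kappa+\Delta)$.

**Step 2: Choose the two items.** Let $N_k$ be the expected number of pulls of item $k$ in the first $T_1$ rounds under $\mathcal I_0$. It is the same under $\mathcal I'$, whatever $i$ and $j$ are. The regret bound on $\mathcal I_0$ gives
$$\sum_{k\ge2}N_k\le\min\Big\{\frac R{rn},T_1\Big\}=\frac{\min\{R,Tn\}}{rn}.$$
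By Lemma B.3, $y_1=rn\mu_1/4$ and $y_2\le(1+4\zeta)rn\mu_2/4$. Hence $2(y_1^2+y_2^2)\le(1+4\zeta)^2r^2n\Psi$. Averaging over ordered pairs, we find distinct $i,j$ with
$$2(N_iy_1^2+N_jy_2^2)\le(1+4\zeta)^2\,r\,\frac{\min\{R,Tn\}\Psi}{L-1}.$$

**Step 3: Change of measure.** Apply Lemma B.2 from $\mathcal I'$ to $\mathcal I$ with $E=\{i_{\rm out}\ne i\}$. Its left-hand side is at most $2(N_iy_1^2+N_jy_2^2)/(1-4u^2)$. The event $E$ has probability at least $1-e_T(\pi,\mathcal I')$ under $\mathcal I'$, and probability $e_T(\pi,\mathcal I)$ under $\mathcal I$. The claim follows from $1-4u^2\ge1-u$ and $n\le\kappa+\Delta$. ∎

### D.2 Proof of Theorem 5.2

**Step 1: Change of measure.** Let $N_k$ be the expected number of pulls of item $k$ under $\mathcal I_1$. Lemma B.2 from $\mathcal I_1$ to $\mathcal I_k$, with $E=\{i_{\rm out}\ne k\}$, gives
$$9\gamma_k^2N_k\ge\tfrac34(\phi_k+\log4)-\log2\ge\tfrac34\phi_k.$$
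Since $\sum_k\gamma_kN_k\le R$ and $\sum_kN_k\le T$,
$$\sum_{k\ge2}\frac{\phi_k}{\gamma_k\min\{R,T\gamma_k\}}\le12\sum_{k\ge2}N_k\Big(\frac{\gamma_k}R+\frac1T\Big)\le24.$$

**Step 2: Choice of gaps.** Take $\gamma_k=k^2/(4L^2)$. Then $\mathcal I_k$ has minimal gap $\gamma_k$, and
$$H_1(\mathcal I_k)\le\frac{k-1}{\gamma_k}+\sum_{j>k}\frac{4L^2}{j^2}\le\frac{2k}{\gamma_k}.$$
So we may take $\phi_k=c\gamma_k\min\{R,T\gamma_k\}/(2k)$. Step 1 gives $c(M-1)/2\le24$. ∎

### D.3 Proof of Corollary 5.3

For large $C$, the inputs of $\pi_0$ satisfy (4.1). The claims about $\pi_0$ then follow from Theorem 4.1 and (4.2).

If $\kappa<\Delta$, apply Theorem 5.2 with all $\gamma_k=\Delta$. It gives
$$e_T(\pi;\Delta,\kappa)\ge\tfrac14\exp\Big(-\frac{24\Delta\min\{R,T\Delta\}}{L-1}\Big),$$
and this exponent is $O(\phi)$.

If $\kappa\ge\Delta$, apply Theorem 5.1 with $\zeta=1$ and with $\kappa_0:=\min\{\kappa-\Delta,1/20\}$ in place of $\kappa$. The condition $u\le1/8$ holds because $T\ge C^2$. Both instances lie in $\mathcal B(\Delta,\kappa)$. Since $\kappa_0+\Delta\ge(\kappa+\Delta)/40$ and $\Psi(\Delta,\kappa_0)\le2\Delta^2/(\kappa_0+\Delta)$, the right-hand side is at most $O(\phi)+\log2$. So either $e_T(\pi,\mathcal I')\ge1/2$ or $e_T(\pi,\mathcal I)\ge\frac14e^{-O(\phi)}$. ∎

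### D.4 Proof of Corollary 5.4

For large $T$, condition (4.1) and the hypotheses of (4.3) hold. Theorem 4.1 and (4.2) show that $\pi_0$ is admissible. The first bound follows from (4.3) and $(1-41\varepsilon)/(1+14\varepsilon)\ge1-55\varepsilon$.

For the second bound, fix $0<\zeta<\min\{1,\kappa/\Delta\}$ and apply Theorem 5.1 with $\kappa-\zeta\Delta$ in place of $\kappa$. Then $\mathcal I\in\mathcal B(\Delta,\kappa)$, and $e_T(\pi,\mathcal I')\to0$ by consistency. Divide by $R$, let $T\to\infty$, and then let $\zeta\to0$. The limit superior is at most
$$\frac{\Psi(\Delta,\kappa)}{(L-1)(1-\kappa-3\Delta)^2}\le(1+\varepsilon)\frac{\Psi(\Delta,\kappa)}{L-1}.$$

For deterministic rewards, run this argument at $(\Delta+2\eta,\kappa-4\eta)$ for a small $\eta>0$. By Hoeffding's inequality and a union bound, all realized partial sums of $\mathcal I$ are within $\eta T$ of their means, except with probability $2LTe^{-2\eta^2T}$. Outside this event, the realized rewards form a deterministic instance in $\mathcal B(\Delta,\kappa)$ with the same optimal item. Hence some such instance has failure probability at least $e_T(\pi,\mathcal I)-2LTe^{-2\eta^2T}$. The subtracted term is negligible because $R=o(T)$. Letting $\eta\to0$ completes the proof. ∎
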